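# A SHORT PROOF OF THE FACET THEOREM FOR STEINER PARTITION INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper a short, self-contained proof is given of the theorem of Grötschel and Monma that determines, for a connected graph without Steiner bridges, which Steiner partition inequalities define facets of the polytope of edge sets connecting the terminals. The three necessary conditions are read off from the count that proves validity, and sufficiency is obtained from a single construction. Nothing beyond linear algebra and elementary facts about spanning trees is used. Short proofs of several companion results on connected, $k$-edge connected, and $k$-node connected subgraphs are added, all for full-dimensional polytopes.

**Key words.** network design, Steiner trees, partition inequalities, facets

## 1. Introduction

A communication network that has to join offices in $p$ different regions needs at least $p-1$ links between the regions. This observation gives the partition inequalities, which are among the basic cutting planes of network design. To use them well, one wants to know which of them define facets.

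Grötschel and Monma (1990) studied this question for several connectivity requirements. Their paper does not designate a main theorem. We take it to be their Theorem 5.6, which answers the question completely, in graph theoretical terms, for the Steiner tree problem. Steiner tree polyhedra were studied further by Chopra and Rao (1994) and by Didi Biha, Kerivin, and Mahjoub (2001). For higher connectivity requirements see Grötschel, Monma, and Stoer (1992), and for an extension of the Steiner partition inequalities from edges to paths see Borndörfer, Karbstein, and Pfetsch (2013).

The original proof treats each of three necessary conditions by its own device: a modified partition, an exchange along a cycle, and a sum of two further partition inequalities. For sufficiency it uses two constructions of trees. The second depends on the theorem that any two edges of a 2-node connected graph lie on a common cycle.

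Here necessity is the equality case of one count. For sufficiency we attach one class of the partition, as a leaf, to a fixed network on the other classes. No auxiliary inequalities, cycle exchanges, or Menger-type theorems are needed, and a small gap in the original argument is closed along the way. We know of no equally simple proof in the later literature, although our step-by-step comparison is with the original proof only.

Notation is fixed in § 2, and the theorem is proved in § 3. The remaining sections are supplements and are not used in that proof. In § 4 we derive the description of the connected subgraph polytope, and in § 5 we treat the facet theorems of Grötschel and Monma for edge and node connectivity.

## 2. The polyhedral approach

Graphs $G=(V,E)$ are finite and loopless, and parallel edges are allowed. For $W\subseteq V$, we write $E(W)$ for the set of edges with both endnodes in $W$, $\delta(W)$ for the set of edges with exactly one, and $G[W]=(W,E(W))$. For $D\subseteq E$, the incidence vector of $D$ is $\chi^D$, and $x(D)=\sum_{e\in D}x_e$. The one-node graph counts as $k$-edge connected and $k$-node connected for all $k$.

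Each polytope $P$ below is the convex hull of the incidence vectors of certain *feasible* edge sets. In every case, supersets of feasible sets are feasible, and $E-e$ is feasible for all $e\in E$. The sets $E$ and $E-e$ show that $\dim P=|E|$.

Let $B\subseteq E$, and let $x(B)\ge\beta$ be valid for $P$, where $\beta\ge1$. Since all sets $E-e$ are feasible, $|B|\ge2$. A feasible set $D$ is *tight* if $|D\cap B|=\beta$. We use the standard facet criterion.

*Remark* 2.1. The inequality $x(B)\ge\beta$ defines a facet of $P$ if and only if the multiples of $\chi^B$ are the only vectors $b\in\mathbb R^E$ for which $b(D)$ is the same for all tight sets $D$.

Indeed, these vectors $b$ form the orthogonal complement of the span of the differences $\chi^D-\chi^{D'}$ of tight sets, and the face is a facet exactly when that span has dimension $|E|-1$.

## 3. Steiner trees

Let $G$ be connected and let $S\subseteq V$ be a set of *terminals*. Call $D\subseteq E$ feasible if $S$ lies in one component of $(V,D)$, and denote the resulting polytope by $\mathrm{CON}(G;S)$. An edge $e$ is a *Steiner bridge* if $E-e$ is not feasible. Thus § 2 applies when $G$ has no Steiner bridge.

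Given a partition of $V$ into *classes* $V_1,\dots,V_p$, let $\hat E$ be the set of edges that join different classes. Shrinking each $V_i$ to a node $v_i$ gives a connected graph $\hat G$ with edge set $\hat E$. The associated *partition inequality* is

$$x(\hat E)=\frac12\sum_{i=1}^p x(\delta(V_i))\ \ge\ p-1. \tag{3.1}$$

**THEOREM 3.2** (Grötschel and Monma (1990), Theorem 5.6). *Suppose that $G$ is connected and has no Steiner bridge with respect to $S$. Let $V_1,\dots,V_p$, $p\ge2$, be a partition of $V$ in which every set $S_i=S\cap V_i$ is nonempty. Then* (3.1) *is valid for $\mathrm{CON}(G;S)$, and it defines a facet if and only if, for every $i$,*

(a) *$G[V_i]$ is connected;*

(b) *$G[V_i]$ has no Steiner bridge with respect to $S_i$;*

(c) *$\hat G-v_i$ is connected.*

(Comment: Condition (c) says that $\hat G$ is 2-node connected, in the sense of having no cut node. For $p=2$ it always holds. This is how the original statement must be read in order to include the cut inequalities, as its authors intend.)

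*Proof.* Let $D$ be feasible, and let $C$ be the component of $(V,D)$ that contains $S$. Delete from $C$ its edges in $\hat E$, say $m$ in number, and call the $q$ components that remain *pieces*. Every piece lies within a class, and every class contains a piece because it contains a terminal. As $C$ is connected,

$$|D\cap\hat E|\ \ge\ m\ \ge\ q-1\ \ge\ p-1 .$$

This proves validity. If $D$ is tight, equality holds throughout, which gives the following.

(3.3) *Each class $V_i$ contains exactly one piece. This piece contains $S_i$ and every endnode in $V_i$ of an edge of $D\cap\hat E$. The set $D\cap\hat E$ is a spanning tree of $\hat G$.*

*Necessity.* Suppose that one of the conditions fails. By Remark 2.1, it suffices to find an edge set $K\ne\emptyset,\hat E$ that meets all tight sets in the same number of edges. Recall that $|\hat E|\ge2$.

If (a) fails, take a component of $G[V_i]$ that misses some node of $S_i$. Since $G$ is connected, an edge $e\in\hat E$ leaves this component. By (3.3), no tight set contains $e$. Take $K=\{e\}$.

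If (a) holds and $e$ is a Steiner bridge of $G[V_i]$, then by (3.3) every tight set contains $e$. Take $K=\{e\}$.

If (c) fails, let $X$ be the node set of a component of $\hat G-v_i$, and let $K$ consist of the edges of $\hat G$ with an endnode in $X$. Then $K\ne\emptyset,\hat E$. A spanning tree rooted at $v_i$ has exactly $|X|$ edges in $K$, namely those joining the nodes of $X$ to their parents. By (3.3), so does every tight set.

*Sufficiency.* Assume (a)–(c), let $b(D)$ be the same for all tight $D$, and fix $i$. By (c), $\hat G-v_i$ has a spanning tree. Let $R$ consist of its $p-2$ edges together with $E(V_1)\cup\dots\cup E(V_p)$. By (a), the components of $(V,R)$ are $V_i$ and $V\setminus V_i$. Hence $R+f$ is tight for every $f\in\delta(V_i)$, and so $b$ is constant on $\delta(V_i)$.

Let $e\in E(V_i)$. By (b), $S_i$ lies in one component of $G[V_i]-e$. Since $G-e$ connects $S_i$ to the other terminals, some $f\in\delta(V_i)$ has an endnode in this component. Then $R+f$ and $R+f-e$ are both tight, so $b_e=0$.

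Thus $b$ vanishes outside $\hat E$ and is constant on the edges at each node of $\hat G$. As $\hat G$ is connected, $b$ is a multiple of $\chi^{\hat E}$, and Remark 2.1 applies. ∎

The idea of forming tight sets from a spanning tree of $\hat G$ and all edges inside the classes is due to Grötschel and Monma. Exchanging the edge at a leaf is a familiar device for spanning trees. The saving comes from making $v_i$ a leaf, which settles the coefficients on $\delta(V_i)$ and on $E(V_i)$ together.

Some restriction on the tree is in fact necessary. To show that $b_e=0$, the original proof takes an edge $f\in\delta(V_i)$ on a path between terminals that avoids $e$, and extends $f$ to an arbitrary spanning tree of $\hat G$. The next example shows that this can fail.

*Example* 3.4. Let $G$ be the cycle with nodes $s,t,w,u$, in this order. Let $S=\{s,t,w\}$, $V_1=\{s,u\}$, $V_2=\{t\}$, and $V_3=\{w\}$. Conditions (a)–(c) hold. For $e=su$ and $f=st$, the set $T=\{st,uw\}$ is a spanning tree of $\hat G$ containing $f$, but $(T\cup E(V_1))-e=T$ does not connect $s$ to $w$. The construction above uses the tree $\{st,tw\}$ instead.

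## 4. Connectivity

We now set $S=V$ and write $\mathrm{CON}(G)$ for $\mathrm{CON}(G;V)$. Grötschel and Monma (1990, Theorem 4.10) derive the next result from Edmonds' description of matroid polytopes; see also Chopra (1989) for the dominant. We prove completeness directly, by the well-known method that Lovász (1979) used for the matching polytope.

**THEOREM 4.1.** *Let $G$ be 2-edge connected, with $|V|\ge2$. Then $\mathrm{CON}(G)$ has dimension $|E|$ and is described, without redundancy, by*

(i) *the inequalities* (3.1), *$p\ge2$, for which every $G[V_i]$ is 2-edge connected and $\hat G$ has no cut node;*

(ii) *$x_e\le1$ for $e\in E$;*

(iii) *$x_e\ge0$ for those $e$ for which $G-e$ is 2-edge connected.*

*Proof.* The dimension was found in § 2. By Theorem 3.2, (i) lists exactly the facet-defining partition inequalities. The sets $E$ and $E-f$, $f\ne e$, show that (ii) defines a facet. The sets $E-e$ and $E-e-f$ do the same for (iii). If $G-e$ has a bridge $f$, then $x_e=0$ forces $x_f=1$, so $x_e\ge0$ does not define a facet. No facet is listed twice, since in (i) the classes can be recovered as the components of $G-\hat E$.

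It remains to show that every facet lies in a face defined by a bound or a partition inequality; as these faces are proper, it then equals that face. Let $b^Tx\ge\gamma$ define a facet, and let $D$ range over the feasible sets with $b(D)=\gamma$. If some $b_e<0$, every $D$ contains $e$.

Otherwise let $N=\{e\mid b_e=0\}$, and let $V_1,\dots,V_p$ be the components of $(V,N)$. If $p=1$, then $\gamma=0$, and every $D$ avoids any fixed edge with $b_e>0$. If $p\ge2$, then $D\cap\hat E$ contains a spanning tree $T$ of $\hat G$. Since $T\cup N$ is feasible, $b(T)\ge\gamma=b(D)$. As $b$ is nonnegative, and positive on $\hat E$, we get $D\cap\hat E=T$. So every $D$ satisfies (3.1) with equality. ∎

## 5. Edge and node connectivity

Let $\mathrm{ECON}(G;k)$ and $\mathrm{NCON}(G;k)$ be the polytopes whose feasible sets are the edge sets of the spanning $k$-edge connected and $k$-node connected subgraphs of $G$, respectively. As in § 2, all sets $E-e$ are assumed feasible. For node connectivity, $G$ is assumed simple.

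For $\mathrm{ECON}(G;k)$ we consider the cut inequalities $x(\delta(W))\ge k$. For $\mathrm{NCON}(G;k)$ we delete a set $Z$ of $k-1$ nodes and form $\hat G$, $\hat E$, and (3.1) from a partition of the nodes of $G-Z$. A feasible subgraph stays connected when $Z$ is deleted. Hence this inequality is valid, and its tight sets meet $\hat E$ in spanning trees of $\hat G$.

Since edges outside $B$ can be added freely to a tight set, Theorems 6.2 and 7.4 of Grötschel and Monma (1990) are the cases $B=\delta(W)$ and $B=\hat E$ of the following fact of linear algebra.

**THEOREM 5.1.** *In the setting of § 2, $x(B)\ge\beta$ defines a facet if and only if*

(a) *every $e\in E\setminus B$ is missed by some tight set, and*

(b) *the vectors $\chi^{D\cap B}$, $D$ tight, span $\mathbb R^B$.*

*Proof.* Since $\beta\ne0$, the face is a facet exactly when the incidence vectors of the tight sets span $\mathbb R^E$. If they do, (b) follows by projection, and (a) holds because otherwise some form $\beta x_e-x(B)$, $e\notin B$, would vanish on all of them. Conversely, if a tight set $D$ misses $e\notin B$, then $D+e$ is tight too. So (a) puts all unit vectors outside $B$ in the span, and (b) supplies the rest. ∎

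In the next result, their Proposition 6.3, one augmenting path replaces the original uncrossing argument.

**PROPOSITION 5.2.** *Let $k\ge2$, let $G$ be $(k+1)$-edge connected, and let $\emptyset\ne W\subsetneq V$. If both $G[W]$ and $G[V\setminus W]$ are $k$-edge connected, then $x(\delta(W))\ge k$ defines a facet of $\mathrm{ECON}(G;k)$.*

*Proof.* Put $B=\delta(W)$ and $A=E\setminus B$. Every cut other than $B$ splits $W$ or $V\setminus W$. Hence $A\cup C$ is tight for each $k$-element set $C\subseteq B$. As $|B|>k$, this gives (b) of Theorem 5.1.

For (a), let $e=uv\in A$, say $e\in E(W)$. Shrink $V\setminus W$ to one node in $G-e$, and give all edges unit capacity. By the max-flow min-cut theorem, $G[W]-e$ carries an integral $u$–$v$ flow of value $k-1$, and this flow has an augmenting path in the shrunk graph. The path visits the new node at most once, so it uses at most two edges of $B$. Choose $C$ to contain them. A cut of $(A\cup C)-e$ with fewer than $k$ edges would have to separate $u$ from $v$ without splitting $V\setminus W$. The augmented flow rules this out, so $(A\cup C)-e$ is tight. ∎

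Finally, the leaf construction of § 3 yields their Theorem 7.5. We state explicitly that $G[Z\cup V_i]$ is itself $k$-node connected. The original proof also uses this, and it follows from the edge deletion hypothesis whenever that graph has an edge.

**THEOREM 5.3.** *Let $G$ be simple, let $k\ge1$, let $Z\subseteq V$ with $|Z|=k-1$, and let $V_1,\dots,V_p$, $p\ge2$, be a partition of $V\setminus Z$. Suppose that $G$ and all the graphs $G[Z\cup V_i]$ are $k$-node connected and remain so after the deletion of any one edge. If $\hat G$ has no cut node, then $x(\hat E)\ge p-1$ defines a facet of $\mathrm{NCON}(G;k)$.*

*Proof.* Let $T$ be a spanning tree of $\hat G$, let $A=E\setminus\hat E$, and let $D$ arise from $T\cup A$ by deleting at most one edge of $A$. Remove a set $X$ of at most $k-1$ nodes from $(V,D)$. Each set $(Z\cup V_i)\setminus X$ still induces a connected subgraph. If $X\ne Z$, these subgraphs share a node of $Z$; if $X=Z$, they are linked by $T$. Thus no such $X$ disconnects $(V,D)$. As $|V|\ge k+1$, Menger's theorem shows that $D$ is feasible, and hence tight.

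Now let $b(D)$ be the same for all tight sets. By the preceding paragraph, $b$ vanishes on $A$, and $b(T)$ is the same for all spanning trees $T$ of $\hat G$. Any edge at $v_i$ completes a spanning tree of $\hat G-v_i$ to one of $\hat G$. So $b$ is constant on the edges at each $v_i$, and therefore on $\hat E$. Remark 2.1 finishes the proof. ∎

## REFERENCES

R. BORNDÖRFER, M. KARBSTEIN, AND M. E. PFETSCH (2013), *The Steiner connectivity problem*, Math. Programming, 142, pp. 133–167.

S. CHOPRA (1989), *On the spanning tree polyhedron*, Oper. Res. Lett., 8, pp. 25–29.

S. CHOPRA AND M. R. RAO (1994), *The Steiner tree problem I: Formulations, compositions and extension of facets*, Math. Programming, 64, pp. 209–229.

M. DIDI BIHA, H. KERIVIN, AND A. R. MAHJOUB (2001), *Steiner trees and polyhedra*, Discrete Appl. Math., 112, pp. 101–120.

M. GRÖTSCHEL AND C. L. MONMA (1990), *Integer polyhedra arising from certain network design problems with connectivity constraints*, SIAM J. Discrete Math., 3, pp. 502–523.

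M. GRÖTSCHEL, C. L. MONMA, AND M. STOER (1992), *Facets for polyhedra arising in the design of communication networks with low-connectivity constraints*, SIAM J. Optim., 2, pp. 474–504.

L. LOVÁSZ (1979), *Graph theory and integer programming*, Ann. Discrete Math., 4, pp. 141–158.
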